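# Learning from reshuffled data with limited storage: nearly linear lower bounds for training sets with repeats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning programs commonly read their training set many times and shuffle it before each pass. We ask how many passes are then unavoidable when the program cannot store the data. We prove lower bounds for arbitrary randomized algorithms on training sets of at most $n$ examples, in which an example may be repeated. For every $\varepsilon>0$ there is a $c>0$ such that the following hold with $n^{1-\varepsilon}$ bits of storage, when $n$, $R$ and $d$ are large enough. Finding a minimum set of $R\le n^c$ nested hyperrectangles in four dimensions takes more than $0.58R$ passes. Finding a perceptron with no training errors in $d\le n^c$ dimensions takes more than $d/6$ passes. Deciding whether a planar training set can be learned by nested rectangles takes more than $n^c$ passes. The first two bounds are optimal up to constant factors. All three follow from one theorem, which shows that a suitable background of repeated examples hides further examples from every algorithm with limited storage.

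**Keywords:** incremental learning, random reshuffling, streaming lower bounds

## 1. Introduction

A learner that cannot hold its training set must return to it. Heath *et al.* (1996) asked whether the resulting need for many passes is a defect of particular algorithms or a consequence of limited memory. They studied nested hyperrectangles, with the examples arriving in a random order that is independent from pass to pass. They showed that about $R$ passes suffice to find $R$ rectangles, and they left open whether a much faster method exists in more than one dimension.

Their lower bound does not apply to random orders. It uses an adversary who arranges every pass, it covers only comparison-based algorithms, and it never exceeds $O(\log n/\log\log n)$ passes.

Reshuffling also defeats the two standard methods for proving such bounds. One method cuts the stream into two parts and treats them as the inputs of two communicating players. After a few multiples of $\log n$ shuffles, however, no example has stayed on one side of the cut. The other method shows that a small algorithm cannot notice a missing example. That is true of independent samples, but a complete pass lets an algorithm compute an exact checksum of the data.

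This paper gives a method that works for polynomially many reshuffled passes and for memory almost as large as the data. Informally, the results are these.

- We prove a general lower bound (Theorem 7.1). Against a suitable background of repeated examples, an algorithm with $n^{1-\varepsilon}$ bits cannot detect a small planted configuration. Nor can it follow a planted chain appreciably faster than by waiting for each link in turn.
- In four or more dimensions, the simple algorithm of Heath *et al.* is within a factor of two of the best possible number of passes (Theorem 8.1). This holds even against algorithms with $n^{1-\varepsilon}$ bits, provided $R$ is large and at most a small power of $n$.
- Under the same conditions on the dimension $d$, fitting a perceptron exactly requires $\Omega(d)$ passes (Theorem 8.2).
- Testing learnability in the plane requires nearly linear storage or polynomially many passes. So does set disjointness (Theorem 8.3).

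Repeated examples are essential to our proofs. They count towards $n$, and they do not change the answer to any of these problems.

## 2. Relevant work

The multi-pass model goes back to Munro and Paterson (1980). Lower bounds for a fixed order usually come from the communication complexity of disjointness (see Bar-Yossef *et al.* 2004) or of pointer chasing (Nisan and Wigderson 1993, Mao *et al.* 2024). Chakrabarti *et al.* (2016) developed such bounds for a random order that is drawn once and reused. Methods for oblivious branching programs allow a different order on each pass, but stop at about $\log^2 n$ passes (Alon and Maass 1988, Babai *et al.* 1992). We know of no earlier nearly linear storage bound for polynomially many reshuffled passes.

The closest results concern the random-query model of Raz and Zhan (2020), in which input positions are sampled with replacement. Dinur (2024) proved bounded-error time–space trade-offs in that model. Garg *et al.* (2026) obtained nearly tight trade-offs for equality and element distinctness by measuring information about the arrivals of the items. Our Lemma 6.1 also measures information about arrivals. Their bounds do not transfer to reshuffling: parity is hard in their model, yet it takes one bit and one pass in ours.

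For linear programming, Assadi *et al.* (2019) adapted the algorithm of Clarkson (1995) to run in $O(dr)$ passes with $n^{1/r}\,\mathrm{poly}(d,\log n)$ space. They also proved that $r$ passes over an adversarial order require $\Omega(n^{1/2r}/r^3)$ space in the plane.

We borrow two further ideas. Section 7 uses the cut-and-paste property of protocols (Bar-Yossef *et al.* 2004). The observation that a large random count conceals one extra unit underlies the Bernoulli part of McDonald (1979) and privacy by shuffling (Cheu *et al.* 2019). The new ingredient is the recursion over multiplicities in Section 6, which makes frequent examples conceal an example that occurs only once.

## 3. The limited memory model

A training set is a multiset of at most $n$ examples. The algorithm makes $P$ passes. Each pass presents the whole multiset in a uniformly random order, independently of the other passes.

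- The algorithm keeps $S\ge1$ bits between examples. Its computation is otherwise unrestricted.
- It knows $n$ and the number of the current pass, and it may use unlimited randomness. If it wants the exact size of the training set, it can count in the first pass.
- Its answer is determined by its final state and its random bits. It *solves* a problem if it is correct with probability at least $2/3$ on every allowed input.

Our proof tolerates $3\log n$ extra bits. These let the algorithm count its position in the pass, so we may fix its random bits and treat it as a deterministic automaton. They also let it count the rectangles that it writes to a write-only output tape.

We generate a pass by giving each copy of each example an independent uniform *time* in $[0,1)$. The algorithm sees the examples in order of time, but it does not see the times.

All our bounds use the threshold

$$S^*(n,K)=n\cdot 2^{-C\sqrt{\log n\,\cdot\,\log(K\log n)}},$$

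where $C$ is a sufficiently large absolute constant and $\log$ is to base 2. If $K=n^{o(1)}$, then $S^*=n^{1-o(1)}$. If $K\le n^{\varepsilon^2/(2C^2)}$ and $n$ is large, then $S^*\ge n^{1-\varepsilon}$.

## 4. Preliminaries

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy in natural units, and $x_+=\max(x,0)$. If $\Lambda$ is the density of the absolutely continuous part of $\mu'$ with respect to $\mu$, then

$$\mathrm{TV}(\mu,\mu')=\mathbb E_\mu(1-\Lambda)_+. \tag{1}$$

We use the chain rule and Pinsker's inequality. We also use *superadditivity*: the relative entropy from a product measure is at least the sum of the relative entropies of the marginals.

**Fact 4.1.** *Let $\mu$ be a product measure on $k$ coordinates, and let $\mathrm{KL}(\nu\|\mu)\le\kappa$. If $f_i$ is a $[0,1]$-valued function of coordinate $i$, then $\sum_i|\mathbb E_\nu f_i-\mathbb E_\mu f_i|\le\sqrt{k\kappa/2}$.*

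This follows from superadditivity, Pinsker's inequality and Cauchy–Schwarz.

**Fact 4.2.** *Let $(X,Z,v)$ have law $\nu$, where $v$ takes at most $2^s$ values. If $\mathrm{KL}(\nu_{X,Z}\|\mu_{X,Z})\le\kappa$, then $\mathbb E\,\mathrm{KL}(\nu_{X|Z,v}\|\mu_{X|Z})\le\kappa+s$.*

Indeed, the left side equals $\mathbb E\,\mathrm{KL}(\nu_{X|Z}\|\mu_{X|Z})+I(X;v\mid Z)$. Finally,

$$\mathrm{TV}\big(\mathrm{Poi}(m),\mathrm{Poi}(m)+1\big)\le\frac1{2\sqrt m},\qquad \mathrm{TV}\big(\mathrm{Bin}(k+1,\lambda),\mathrm{Bin}(k,\lambda)+1\big)\le\frac1{2\sqrt{(k+1)\lambda}}. \tag{2}$$

In each case the second variable is the size-biased version of the first variable $X$, so the distance is $\mathbb E|X-\mathbb EX|/(2\mathbb EX)$.

## 5. Definition of the learning problems

An example is a point together with a class, 0 or 1. Its coordinates are integers of $O(\log n)$ bits.

A *nested family* consists of closed axis-parallel rectangles $R_1\supseteq R_2\supseteq\cdots$, a class for each rectangle, and a default class. A point receives the class of the innermost rectangle containing it, or the default class if there is none. A training set is *learnable* if some nested family classifies it correctly. The *nested rectangle problem* asks for such a family with as few rectangles as possible.

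A *perceptron* assigns class 1 to $x$ exactly when the inner product of $x$ with its weight vector exceeds its threshold. The *perceptron problem* asks for any perceptron that classifies the training set correctly, given that one exists.

## 6. Hiding one example

We begin with the idea. Mark off a time window in every pass, and let an observer see everything outside the windows. If an example occurs many times in each window, we can leave the observer uncertain about one of its copies. Copies are indistinguishable, so we may regard that copy as lying in the window in *every* pass. The windows thus share many secret bits, and we want these bits to mask the presence of one further example.

The difficulty is that the windows show the frequent examples many times, so the algorithm might treat them differently from a rare one. In a much narrower window it cannot tell them apart. We therefore move the secret copies into a narrow window. This distorts the distribution, but only by a small fraction of the number of bits moved. A second, smaller family of secret bits, attached to less frequent examples, masks the distortion. After several such levels, less than one bit of distortion remains.

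### 6.1. *The background and the observer*

Fix a deterministic algorithm with $P$ passes and $S$ bits, and a distribution $\mathcal D$ on a finite set of examples. Let $t\ge3$ and $A\ge P^2$ be integers, with $A$ larger than a suitable absolute constant. Put

$$M=A^{2t},\qquad s=2(t+1)PS,\qquad \gamma=P/\sqrt A,\qquad \delta=M^{-2},$$

$$\lambda_j=A^{2(j-t)-1},\qquad m_j=A/\lambda_j,\qquad r_j=M^{-j-5}.$$

Let $U$ be an integer with

$$M^8s\le U\le M^{t+5}. \tag{3}$$

In each pass $p$, fix nested intervals $I_0^p\subset\dots\subset I_t^p$ of lengths $\lambda_0,\dots,\lambda_t$. These are the *windows*. Fix also any collection of other examples, with fixed times. They are merged into every stream in this section.

The *background* consists of independent *slots* $c=(j,i)$, with *level* $1\le j\le t$ and $1\le i\le U$. Slot $c$ has a value $x_c\sim\mathcal D$ and contributes $N_c\sim\mathrm{Poi}(m_j)$ copies of it. On average it has $A$ copies in $I_j^p$, but only $1/A$ in $I_{j-1}^p$. The expected size of the background is at most $2UM$.

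Independently, a slot of level $j$ is *marked* with probability $2r_j$. A marked slot has a fair bit $Y_c$, and an unmarked slot has $Y_c=0$. Marks and bits do not affect the stream. They only limit what the observer is told.

The *transcript* $v$ lists the states of the algorithm at both ends of every window, so it takes at most $2^s$ values. The *view* $V$ consists of:

- the transcript, all values and all marks;
- the numbers $N_c-Y_c$;
- for each slot and pass, the unordered set of its times outside $I_t^p$.

**Theorem 6.1.** *Let $z\sim\mathcal D$ be independent of the background. In one experiment $z$ is left out of the stream. In another it is inserted once in every pass $p$, at a uniform time in $I_0^p$. The laws of $(z,V)$ in the two experiments are at total variation distance $O(t\gamma)$.*

The rest of this section proves the theorem. All implied constants are absolute. Note that $M^{-1/2}$, $r_j$, $\delta$ and $P/A$ are all at most $\gamma$.

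### 6.2. *Moving the secret copies*

Add $U$ slots of level $t+1$, with values, marks and bits as above. Such a slot has $N_c=Y_c$ copies, and its time in pass $p$ is uniform in $I_0^p$.

A slot of level $j\le t$ is *ready* if it has a copy in $I_j^p$ for every $p$. To *move* a ready slot is to choose one of these copies uniformly in each pass and redraw its time uniformly in $I_0^p$.

For $0\le\ell\le t$, define *experiment $\ell$* as follows. Each ready slot that has $Y_c=1$ and level in $\{\ell+1,\dots,t\}$ is moved with probability $1-\delta$, independently. The algorithm is then run. A slot of one of these levels is *stuck* if it has $Y_c=1$ and was not moved.

Define $V_\ell$ like $V$, but include all $t+1$ levels, the set of stuck slots of levels above $\ell$, and all times outside $I_\ell^p$. Thus $V_{\ell-1}$ determines $V_\ell$. Let $\Omega_\ell=(V_\ell,Y)$, and let $\mu_\ell$ be its law in experiment $\ell$. Nothing is moved in experiment $t$.

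Condition experiment $\ell$ on all of $\Omega_\ell$ except $v$. The contents of the windows $I_\ell^p$ are then known, and the times inside them are independent. They are uniform in $I_0^p$ for moved copies and for level $t+1$, and uniform in $I_\ell^p$ for the other copies.

Let $G=G(\Omega_\ell)$ be the probability, over these times, of the following event: in every pass the algorithm, started at the left end of $I_\ell^p$ in the state listed in $v$, reproduces $v$ throughout that window. Then

$$\mu_\ell(v\mid\text{the rest of }\Omega_\ell)=G\cdot\chi, \tag{4}$$

where $\chi\in\{0,1\}$ checks $v$ outside these windows and depends only on $V_\ell$.

**Lemma 6.1.** *There is a law $\nu$ for $\Omega_0$, and hence for every $\Omega_\ell$, such that:*

1. *$\Omega_t$ has law $\mu_t$.*
2. *For every $\ell$, the relative entropy $\kappa_\ell$ of the law of $\Omega_\ell$ from $\mu_\ell$ is at most $5\delta r_{\ell+1}U$.*
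3. *Given everything except the marks, the slots with $Y_c=0$ are marked independently, with probability $r_j/(1-r_j)$ at level $j$.*

*Proof.* Draw $\Omega_t$ from $\mu_t$, so that $\kappa_t=0$. For $\ell=t,\dots,1$ we extend $\Omega_\ell$ to $\Omega_{\ell-1}$.

*Construction.* For a set $F$ of ready slots of level $\ell$, let $G(F)$ be the value of $G$ when these slots are also moved. Call a ready slot $c\notin F$ of level $\ell$ *costly for $F$* if

$$G(F\cup\{c\})<e^{-\delta}G(F).$$

Start with $F=\emptyset$ and examine the slots $(\ell,1),\dots,(\ell,U)$ in order. A ready slot with $Y_c=1$ is added to $F$ unless it is costly for the current $F$. In that case it is put in a set $F'$. Throughout, $G(F)\ge e^{-\delta|F|}G(\emptyset)>0$.

Now draw $\Omega_{\ell-1}$ from $\mu_{\ell-1}$, conditioned on $\Omega_\ell$ and on $F$ being the set of moved slots of level $\ell$. No step looks at the marks, so property 3 holds.

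*Cost of a step.* Moving slots of level $\ell$ changes only times inside the windows $I_\ell^p$. By (4), the density of $(\Omega_\ell,F)$ in experiment $\ell-1$, relative to $\mu_\ell$, is therefore

$$(1-\delta)^{|F|}\,\delta^{|F'|}\,G(F)/G(\emptyset).$$

Under $\nu$ the set $F$ is a function of $\Omega_\ell$, and $\mathbb E|F|\le r_\ell U$. Hence

$$\kappa_{\ell-1}\le\kappa_\ell+3\delta r_\ell U+\ln(1/\delta)\,\mathbb E|F'|. \tag{5}$$

*Few slots are costly.* Fix $\Omega_\ell$ and a set $F$ with $G(F)>0$. Condition the independent times inside the windows on the event whose probability is $G(F)$. The conditioned law has relative entropy $\ln(1/G(F))$ from the original law.

For each ready slot $c\notin F$ of level $\ell$ and each pass $p$, single out one copy in $I_\ell^p$ before the times are drawn. It falls in $I_0^p$ with probability $\theta=\lambda_0/\lambda_\ell\ge1/M$. Let $\theta_{c,p}$ be this probability after conditioning. The conditioning event is a product over the passes, so Bayes' rule gives

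$$G(F\cup\{c\})/G(F)=\prod_p\frac{\theta_{c,p}}{\theta}.$$

A costly slot thus has $\theta_{c,p}<e^{-\delta/P}\theta$ for some $p$. The corresponding marginal has relative entropy at least $(\theta-\theta_{c,p})^2/(2\theta)\ge\theta\delta^2/(8P^2)$. By superadditivity, at most

$$8P^2M^5\ln(1/G(F)) \tag{6}$$

slots are costly for $F$.

*Closing the induction.* By (4) and the chain rule, $\kappa_\ell\ge\mathbb E\ln(1/G(\emptyset))-s$. At every stage of the construction we therefore have

$$\mathbb E\ln(1/G(F))\le s+\kappa_\ell+\delta r_\ell U\le3UM^{-8}.$$

The second inequality uses (3) and the inductive bound on $\kappa_\ell$.

The earlier steps treated the slots of level $\ell$ symmetrically and ignored their bits. When slot $(\ell,i)$ is reached, it is thus exchangeable with the later slots of its level. Its bit is independent of whether it is costly. So it enters $F'$ with probability at most $r_\ell/(U-i+1)$ times the expectation of (6). Summing over $i$ gives

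$$\mathbb E|F'|\le24P^2(1+\ln U)\,r_\ell U/M^3.$$

We have $P^2\le M^{1/6}$ and $\ln U=O(\ln^2M)$. For large $A$, the last term of (5) is therefore at most $\delta r_\ell U$. It follows that

$$\kappa_{\ell-1}\le5\delta r_\ell U/M+4\delta r_\ell U\le5\delta r_\ell U.\qquad\square$$

### 6.3. *Passing from one level to the next*

Expectations in this subsection are under $\nu$ unless we say otherwise. Order the slots $(j,i)$ by $i$, breaking ties by $j$. Write $Y_{<c}$ for the bits of the slots before $c$. For $j>\ell$ define

$$\pi_c=\nu(Y_c=1\mid V_\ell,Y_{<c}),\qquad a_\ell(j)=\frac1{r_jU}\,\mathbb E\sum_{\substack{c\text{ of level }j\\ c\text{ marked}}}(1-2\pi_c)_+.$$

This measures how far $V_\ell$ exposes the bits of level $j$. Since $(1-2\pi)_+$ is convex and $V_{\ell-1}$ determines $V_\ell$,

$$a_\ell(j)\le a_{\ell-1}(j). \tag{7}$$

We compare $a_\ell(j)$ with a quantity defined by inserting a copy into the narrowest windows. Under $\mu_\ell$, the bits are independent given $V_\ell$ without $v$. We call their conditional laws the *priors*. The priors do not depend on the values.

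Let $c$ be a slot of level above $\ell$ with $Y_c=0$, marked or not. We attach two numbers to it.

- Let $\xi_c$ consist of $N_c-Y_c$, whether $c$ is stuck, and its times outside the windows $I_\ell^p$. Let $\tau_c$ be the likelihood ratio of $\xi_c$ in experiment $\ell$, for $Y_c=1$ against $Y_c=0$.
- Hold $V_\ell$ and $Y_{<c}$ fixed, set $Y_c=y$, and average $G$ over the priors of the later bits. Call the result $\bar G_y$, and put $\rho_c=\bar G_1/\bar G_0$. Setting $Y_c=1$ adds one copy of $x_c$ to $I_0^p$ in every pass.

The denominator $\bar G_0$ is positive almost surely. Neither number depends on the mark of $c$. If $c$ is marked, then by (4) the odds of $Y_c=1$ under $\mu_\ell$, given $(V_\ell,Y_{<c})$, are $\tau_c\rho_c$. Define

$$b_\ell(j)=\frac1U\,\mathbb E\sum_{\substack{c\text{ of level }j\\ Y_c=0}}(1-\rho_c)_+.$$

**Lemma 6.2.** *If $0\le\ell<t$ and $j\in\{\ell+1,\ell+2\}$, then $|a_\ell(j)-b_\ell(j)|=O(\gamma)$. Moreover, $a_0(1)=O(\gamma)$.*

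*Proof.* We first show that $\tau_c$ is usually close to 1. At level $t+1$ it equals 1.

At a level $j\le t$, take $N_c$ and the numbers of copies in $I_j^1,\dots,I_j^P$, and subtract $Y_c$ from each. We couple the resulting vectors for $Y_c=0$ and $Y_c=1$. By (2) and the bound $\mathbb E[1/(\mathrm{Poi}(m)+1)]\le1/m$, they agree except with probability $(P+1)/(2\sqrt A)\le\gamma$.

When they agree, the slot with $Y_c=1$ is ready, and it is moved except with probability $\delta$. Its other copies can then be given the same times in both cases. The two laws of $\xi_c$ are thus within $\gamma+\delta$, and $\mathbb E_{\mu_\ell}\big[\,|1-\tau_c|\;\big|\;Y_c=0\big]=O(\gamma)$. The slots are independent under $\mu_\ell$, so Fact 4.1 and Lemma 6.1 give, under $\nu$,

$$\frac1U\,\mathbb E\sum_{\substack{c\text{ of level }j\\ Y_c=0}}\min(1,|1-\tau_c|)=O(\gamma). \tag{8}$$

Let $\psi(\pi)=(1-\pi/(1-\pi))_+$, with $\psi(1)=0$. This function is 4-Lipschitz, and $(1-2\pi)_+=(1-\pi)\psi(\pi)$. Hence

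$$a_\ell(j)=\frac1{r_jU}\,\mathbb E\sum_{\substack{c\text{ of level }j\\ c\text{ marked},\ Y_c=0}}\psi(\pi_c).$$

We change this expression in three steps.

First, replace $\pi_c$ by the corresponding conditional probability under $\mu_\ell$. By the chain rule, the expected relative entropies between the two conditional laws sum to at most $\kappa_\ell$. On average $2r_jU$ slots of level $j$ are marked. By Pinsker's inequality and Cauchy–Schwarz, the expression changes by at most

$$4\sqrt{\kappa_\ell/(r_jU)}\le4\sqrt{5/M}.$$

The summand is now $(1-\tau_c\rho_c)_+$.

Second, use property 3 of Lemma 6.1 to sum over all slots of level $j$ with $Y_c=0$. The factor $1/(r_jU)$ becomes $1/((1-r_j)U)$. Replacing it by $1/U$ costs $O(r_j)$.

Third, remove $\tau_c$, using (8) and the inequality

$$|(1-\tau\rho)_+-(1-\rho)_+|\le\min(1,|1-\tau|).$$

The result is $b_\ell(j)$, which proves the first claim.

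For $a_0(1)$, replace $\pi_c$ in the first step by its prior, whose odds are $\tau_c$. By Fact 4.2 the relative entropies now sum to at most $\kappa_0+s\le6r_1U/M^2$, so the change is $O(1/M)$. The summand becomes $(1-\tau_c)_+$. The second step and (8) bound what remains by $O(\gamma)$. $\square$

The next lemma says that a narrow window cannot distinguish two consecutive levels.

**Lemma 6.3.** *If $0\le\ell<t$, then $|b_\ell(\ell+1)-b_\ell(\ell+2)|=O(\gamma)$.*

*Proof.* For each $i$, the slots $c=(\ell+1,i)$ and $c'=(\ell+2,i)$ are adjacent in our order. Call the pair *quiet* if both slots are unmarked and neither has a copy in any window $I_\ell^p$. Under $\mu_\ell$, a pair fails to be quiet with probability at most $4r_1+2P/A$, independently of the other pairs. By Fact 4.1, the expected fraction of such pairs under $\nu$ is $O(\gamma)$.

Let $Z$ be $\Omega_\ell$ with the values of all quiet pairs deleted. Those values affect neither the priors nor the contents of the windows $I_\ell^p$. For a quiet pair, $\rho_c$ and $\rho_{c'}$ are defined by the same insertion, with the same other bits fixed and the same other bits averaged. So there is one function $f_i$, with values in $[0,1]$ and determined by $Z$, such that

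$$(1-\rho_c)_+=f_i(x_c),\qquad(1-\rho_{c'})_+=f_i(x_{c'}).$$

Under $\mu_\ell$, given $Z$ without $v$, the deleted values are independent with law $\mathcal D$. By Fact 4.2, their law under $\nu$ given $Z$ has expected relative entropy at most $\kappa_\ell+s$ from this product law.

Apply Fact 4.1 for each $Z$, and then average over $Z$. The contributions of the quiet pairs to $b_\ell(\ell+1)$ and $b_\ell(\ell+2)$ differ by at most $\sqrt{(\kappa_\ell+s)/U}=O(\gamma)$. $\square$

*Proof of Theorem 6.1.* For $1\le\ell\le t$, inequality (7) and the last two lemmas give

$$a_\ell(\ell+1)\le a_{\ell-1}(\ell+1)\le a_{\ell-1}(\ell)+O(\gamma).$$

Since $a_0(1)=O(\gamma)$, we obtain $a_t(t+1)=O(t\gamma)$. This quantity depends only on $\mu_t$, in which nothing is moved.

Given that a slot $c$ of level $t+1$ is marked, its bit is fair. The conditional expectation of $2(1-2\pi_c)_+$ is then the total variation distance between the laws of $(V_t,Y_{<c})$ for $Y_c=0$ and $Y_c=1$. The average of these distances over $c$ is $a_t(t+1)$, so one of them is $O(t\gamma)$.

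Take $z=x_c$ for that slot. The other slots of level $t+1$ contribute no example, except with probability at most $r_{t+1}U\le1/M$. Removing them gives the two experiments of the theorem. $\square$

## 7. General lower bound

We now plant several examples, and give each its own background and its own windows. The windows of different planted examples behave like players with independent private inputs.

**Theorem 7.1.** *Let $P,q\le K$ and $1\le S\le S^*(n,K)$. Let $\mathcal D_1,\dots,\mathcal D_q$ be distributions on a finite set of examples. For large $n$ there are independent random multisets $B_1,\dots,B_q$, of expected total size $o(n)$, with the following properties.*

*Each $B_k$ consists of copies of at most $n/(q^2\log n)$ independent draws from $\mathcal D_k$. Let $X$ be any fixed multiset, and let $z=(z_1,\dots,z_q)$ be random examples independent of the $B_k$. For $J\subseteq[q]$, let $O_J$ be the answer of a $P$-pass, $S$-bit algorithm on*

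$$X_J=X+B_1+\dots+B_q+\{z_k:k\in J\}.$$

*(a) If each $z_k$ has law $\mathcal D_k$, then, whatever their joint law,*

$$\mathrm{TV}\big((z,O_\emptyset),(z,O_{[q]})\big)=o(1).$$

*(b) Suppose that for every $k\ge2$, the example $z_k$ has law $\mathcal D_k$ and is independent of $(z_1,\dots,z_{k-2})$. If $P\le\alpha q$ for a constant $\alpha<1/(e-1)$, then*

$$\mathrm{TV}\big((z,O_{[q-1]}),(z,O_{[q]})\big)\le o(1)+O_\alpha(1/q).$$

*The $o(\cdot)$ bounds hold as $n\to\infty$, uniformly in everything else.*

*Proof. Parameters.* Put $L=\log n$ and

$$A=(K^2\lceil L\rceil)^2,\qquad t=3+\big\lfloor\sqrt{L/\log A}\big\rfloor,\qquad M=A^{2t},\qquad U=\lfloor n/M^2\rfloor.$$

Since $S^*\ge1$ and $C$ is large, we have $\log A\le L$. Hence $\log M\le8\sqrt{L\log A}$, and a large enough $C$ ensures $2M^{11}S\le n$.

Even with $3L$ extra bits of memory, $s\le MS$. Also $M^t\ge n$. Thus (3) holds.

Let $B_k$ be the background of Section 6.1 for $\mathcal D_k$. It uses $tU\le n/(q^2L)$ draws, and the expected total size is at most $2qn/M=o(n)$. The bound $\eta=O(t\gamma)$ of Theorem 6.1 satisfies $q\eta=O(t/L)=o(1)$.

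*Windows.* For each $j$, divide $[0,1)$ into cells of length $\lambda_j$. These partitions are nested. Give each $z_k$ a uniform time in each pass, whether or not $k\in J$. The *windows of $k$* are the cells containing its times, and those of length $\lambda_t$ are its *outer* windows.

Two outer windows coincide with probability at most $Pq^2/A=o(1)$. Fix a choice of windows for which none do. The time of $z_k$ in each pass is then uniform in its smallest window.

*Factorization.* Let $W$ consist of $z$, the times of $X$, and the view of each $B_k$ with respect to the windows of $k$, omitting the transcripts. The law of $W$ does not depend on $J$. The *record* consists of $W$ and the states of the algorithm at the ends of all outer windows. It determines the answer. Let $\Pi_J$ be its law on $X_J$.

Given $W$, the randomness that remains for $k$ consists of the bits of $B_k$, the times of $B_k$ inside the outer windows of $k$, and the times of $z_k$. This randomness is independent for different $k$, and it affects only the contents of the outer windows of $k$. The probability of a record given $W$ is therefore

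$$\chi\cdot\prod_k g_k(\mathbf 1[k\in J]).$$

Here $\chi$ checks the deterministic transitions between outer windows. The factors $g_k(0)$ and $g_k(1)$ are the probabilities of the recorded transitions across the outer windows of $k$, without and with $z_k$.

Where $g_k(0)>0$, put $\Lambda_k=g_k(1)/g_k(0)$. By (1),

$$\mathrm{TV}(\Pi_J,\Pi_{J\cup\{k\}})=\mathbb E_{\Pi_J}(1-\Lambda_k)_+\qquad(k\notin J). \tag{9}$$

The same statements hold for the record cut off at the left end of any outer window.

If $z_k$ has law $\mathcal D_k$ and is independent of $(z_h)_{h\in J}$, then (9) is at most $\eta$. To see this, condition on the other backgrounds, on the $z_h$ with $h\in J$, and on all their times and those of $X$. Then apply Theorem 6.1. The pair $(z_k,V)$ determines the record, apart from the unused coordinates of $z$. Those have the same conditional law in both experiments.

*Part (a).* By (1) and the factorization,

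$$\mathrm{TV}(\Pi_\emptyset,\Pi_{[q]})=\mathbb E_{\Pi_\emptyset}\Big(1-\prod_k\Lambda_k\Big)_+\le\sum_k\mathbb E_{\Pi_\emptyset}(1-\Lambda_k)_+\le q\eta.$$

*Part (b).* Let $T_1$ be the left end of the first outer window of 1. Let $T_k$ be the left end of the first outer window of $k$ after $T_{k-1}$, or $\infty$ if there is none. Let $\Delta_k$ be the distance between $\Pi_{[k-1]}$ and $\Pi_{[k]}$ for records cut off at $T_k$. Then $\Delta_1=0$.

No window of $k$ lies between $T_{k-1}$ and $T_k$, so $\Lambda_k$ is the same at both cutoffs. Evaluating it at $T_{k-1}$ gives

$$\Delta_k=\mathbb E_{\Pi_{[k-1]}}(1-\Lambda_k)_+\le\mathbb E_{\Pi_{[k-2]}}(1-\Lambda_k)_++\Delta_{k-1}\le\eta+\Delta_{k-1}.$$

Thus $\Delta_q\le q\eta$. When $T_q=\infty$, this bounds the distance between the complete records.

It remains to bound the probability that $T_q<\infty$. Outer windows that do not coincide occur in the same order as the planted times. Extend the planted times to all $k\ge1$. In each pass the sequence $T_1,T_2,\dots$ advances along an increasing run of fresh independent times, and the run has length at least $j$ with probability $1/j!$.

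The run lengths in different passes are independent, with mean $e-1$ and bounded variance. Since $(e-1)\alpha<1$, Chebyshev's inequality shows that $P$ of them sum to at least $q$ with probability $O_\alpha(1/q)$. $\square$

We apply part (b) to a *random path*. Put $w=n^3$. Let $u_0=1$, and let $u_1,\dots,u_q$ be independent and uniform in $[w]$. The example $z_k$ encodes the edge $(u_{k-1},u_k)$ in layer $k$. For $k\ge2$, the distribution $\mathcal D_k$ encodes a uniform edge in layer $k$. The hypothesis of (b) on $z$ then holds, and $\mathcal D_1$ may be concentrated on any harmless example.

There are at most $n$ background draws. So with probability $1-o(1)$, no background edge starts on the path and no two draws share a starting vertex.

This instance shows that the constant in (b) is best possible. An algorithm with $O(\log n)$ bits can follow the path by waiting for each edge in turn. For any fixed $\alpha>1/(e-1)$, it finds $u_q$ within $\alpha q$ passes with probability tending to 1 as $q$ and $n$ grow.

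## 8. Lower bounds for learning

In each application, the training set has at most $n$ examples with probability $1-o(1)$, by Markov's inequality.

### 8.1. *Nested hyperrectangles*

**Theorem 8.1.** *Fix $\alpha<1/(e-1)$. Let $R$ and $n$ be sufficiently large, and let $1\le S\le S^*(n,R)$. Consider training sets in four dimensions, with repeats allowed, that are learnable with at most $R$ rectangles. No $S$-bit algorithm solves the nested rectangle problem on these sets in $\alpha R$ reshuffled passes. This holds even if it need only report the minimum number of rectangles.*

*Proof.* Use the random path with $q=K=R$. Put $e_k(a)=(3wk+a,\ 3wk-a)$. Encode the edge $(a,b)$ of layer $k$ by a point of class $k\bmod2$, namely

$$(e_{k-1}(a),e_k(b))\quad\text{for odd }k,\qquad\qquad(e_k(b),e_{k-1}(a))\quad\text{for even }k.$$

Let $x$ and $x'$ encode edges in layers $k$ and $k'$. In the coordinatewise order:

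- $x\le x'$ always holds if $k'\ge k+2$;
- if $k'=k+1$, it holds exactly when the second edge starts where the first ends;
- it never holds if $k'<k$.

Let $X=\{y_1,\dots,y_q\}$, where $y_j=3w(q+j)(1,1,1,1)$ has class $(q+j)\bmod2$. These points lie above all the edges. Concentrate $\mathcal D_1$ on $y_1$. Assume that no background edge starts on the path.

For $1\le k<q$, let $R_k$ be the rectangle with lower corner $z_k$, upper corner $y_{q-k}$ and class $k\bmod2$. Let $R_0$ be the whole space, with the default class 0. These rectangles are nested.

For $k<q$, the innermost rectangle containing $z_k$ is $R_k$. For $y_j$ it is $R_{q-j}$. For a background edge of layer $k$ it is $R_{k-2}$. All these classes are correct, so $q-1$ rectangles suffice for $X_{[q-1]}$. Adding the rectangle $\{z_q\}$ shows that $q$ suffice for $X_{[q]}$.

On the other hand, $X_{[q]}$ contains the chain

$$z_1\le\dots\le z_q\le y_1\le\dots\le y_q,$$

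whose classes alternate. Each of its $2q-1$ consecutive pairs must be separated by some rectangle. A rectangle meets the chain in a run of consecutive points, so it separates at most two pairs. Hence $X_{[q]}$ needs $q$ rectangles.

A correct algorithm would thus give answers on the two inputs at total variation distance at least $1/3-o(1)$. This contradicts Theorem 7.1(b). $\square$

Adding zero coordinates extends the theorem to every $d\ge4$. The simple algorithm of Heath *et al.* (1996, Theorem 9.1), run for both default classes, uses $R+O(1)$ passes and stores $O(d)$ examples.

### 8.2. *Perceptrons*

**Theorem 8.2.** *Let $d$ and $n$ be sufficiently large, and let $1\le S\le S^*(n,d)$. No $S$-bit algorithm solves the perceptron problem in $d$ dimensions, with repeats allowed, in $d/6$ reshuffled passes.*

*Proof.* Take $K=d$, $q=\lceil d/3\rceil$ and $\alpha=1/2$. Use the random path, but let the edges of the last layer end in $\{-1,1\}$. Thus $u_q$ is a uniform sign.

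Read $3q-2\le d$ coordinates of the weight vector as the coefficients of quadratic polynomials $h_1,\dots,h_{q-1}$ and of a linear function $h_q(b)=\beta b$. Put $h_0=0$. Encode the edge $(a,b)$ of layer $k$ by the point of class 1 whose inner product with the weight vector is

$$h_{k-1}(a)-h_k(b).$$

Let $X$ consist of the origin, with class 0, and concentrate $\mathcal D_1$ there.

If no background edge starts on the path, the training set is separable. Take threshold 0, $\beta=-qu_q$, and

$$h_k(a)=w^{2(q-k)}(a-u_k)^2-k\qquad(1\le k<q).$$

Then $h_k(u_k)=-k$ for every $k$, so the path edges are classified correctly. For a background edge $(a,b)$ of layer $k$, we have $h_{k-1}(a)\ge w^{2(q-k+1)}-k+1$. This exceeds $h_k(b)$ for every possible endpoint $b$.

Conversely, a perceptron that is correct on $X_{[q]}$ has a nonnegative threshold, because of the origin. It must therefore satisfy

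$$0>h_1(u_1)>\dots>h_q(u_q)=\beta u_q.$$

So on $X_{[q]}$, a correct algorithm produces $\beta u_q<0$ with probability at least $2/3-o(1)$. On $X_{[q-1]}$ the sign $u_q$ is independent of the input, and this probability is at most $1/2$. This contradicts Theorem 7.1(b). $\square$

### 8.3. *Testing learnability*

Heath *et al.* observed that nested rectangles cannot represent exclusive-or. Detecting that obstruction is itself expensive.

**Theorem 8.3.** *Let $n$ be sufficiently large, let $K\ge4$, and let $1\le S\le S^*(n,K)$. No $S$-bit algorithm decides in $K$ reshuffled passes whether a planar training set, with repeats allowed, is learnable. The same holds for set disjointness, that is, for deciding whether some point occurs with both classes.*

*Proof.* Choose $a,a',b,b'$ independently and uniformly from $[n^3]$. Plant $(a,b)$ and $(a',b')$ with class 1, and $(a,b')$ and $(a',b)$ with class 0. Let $\mathcal D_1,\dots,\mathcal D_4$ be the laws of these four examples, and let $X$ be empty.

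With probability $1-o(1)$, the background draws have distinct first coordinates. The background alone is then learnable, by rectangles that drop one point at a time from the left.

With the planted points, the set is not learnable. In a correct nested family, consider the outermost rectangle that fails to contain all four. The points it omits all receive the same class, so it contains both points of the other class. These are opposite corners, so it contains all four, a contradiction.

Theorem 7.1(a) now proves the first claim. For the second, plant one uniform point twice, once with each class, and apply the same theorem with $q=2$. $\square$

## 9. Conclusions

Table 1 collects the bounds for a fixed $\varepsilon>0$. The lower bounds allow $n^{1-\varepsilon}$ bits and a fresh random order on every pass. They assume that repeats are allowed, and that $R$ and $d$ are sufficiently large and at most $n^c$, where $c>0$ depends on $\varepsilon$.

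**Table 1.** Lower and upper bounds.

| Problem | Lower bound | Known upper bound |
|---|---|---|
| Minimum nested family, four dimensions | $0.58R$ passes | $R+O(1)$ passes, $O(\log n)$ bits and an output tape (Heath *et al.* 1996) |
| Perceptron with no training errors | $d/6$ passes | $O(d/\varepsilon)$ passes, $n^\varepsilon$ bits (Assadi *et al.* 2019) |
| Learnability in the plane | $n^c$ passes | One pass, $O(n\log n)$ bits |

For the first two problems, the need for many passes comes from limited storage itself. It persists without a hostile teacher and without any restriction to comparisons. In this range of parameters, raising the memory from $n^{\varepsilon}$ to $n^{1-\varepsilon}$ bits saves only a constant factor in the worst case.

Several questions remain open. Our proof gives no bound for training sets whose examples are all distinct. It concerns exact fitting, and the separators in Theorem 8.2 may have a very small margin. We have not treated the minimum nested family in two or three dimensions. Finally, we do not know whether the threshold $S^*(n,K)$ can be raised to $n/\mathrm{poly}(K,\log n)$.
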